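\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\boldsymbol{E}}

\begin{document}
\title{The Minimum Peak Age of Information in Work-Conserving Single-Buffer Priority Queues Is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of priorities for a non-preemptive server shared by $k$ Poisson sources, each keeping its newest packet in a buffer of size one. The service distributions have finite support and may differ between sources, and all data are given in binary. The goal is to minimize the Peak Age of Information (PAoI) averaged across sources. For every fixed $d$, we prove that the minimum over work-conserving policies is PSPACE-hard to approximate within a factor $2^{k^{d}}$, and that the minimum over static priority orders is NP-hard to approximate within the same factor. Ordering sources by traffic intensity, which is the best static order for infinite FCFS buffers, can be arbitrarily bad with six sources. If the server may idle, a simple policy is within a factor two of optimal, but computing the minimum weighted PAoI to a prescribed number of bits is still PSPACE-hard under Turing reductions. These are worst-case results, and the instances have exponentially separated parameters.
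\end{abstract}

\section{Introduction}

When several sensors report through one processor, the order of service determines how fresh the information about each sensor is. The age of a source is the time elapsed since the release of its newest processed packet \cite{kaul}. The Peak Age of Information (PAoI) is the long-run mean of the values reached by the age just before it drops \cite{costa}. PAoI is widely used because it is regarded as the age metric that one can optimize \cite{huang,talak}.

Xu and Gautam \cite{xu} analyzed PAoI for prioritized Poisson sources, with the aim of finding the best setting and discipline. In their model M/G/1/$1+\sum1^{*}$, each source has a buffer for one packet, and a new arrival replaces the waiting packet. The buffer is freed when its packet enters service, and service is not preempted. For infinite buffers with First Come First Serve (FCFS), they proved that the best static order ranks the sources by increasing traffic intensity. They suggested the same rule for single buffers, on intuitive and numerical grounds, and left dynamic priorities as future work.

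This raises the design question behind their analysis. Given the arrival rates and service distributions of a single-buffer system, can one determine, even roughly, the smallest PAoI that priorities can achieve? We show that in general one cannot do so efficiently, under the usual complexity assumptions. Our instances have source-dependent service distributions with finite support, and rational data written in binary. The contributions are the following.

\begin{enumerate}
\item For every fixed $d$, it is PSPACE-hard to approximate within a factor $2^{k^{d}}$ the minimum average PAoI over work-conserving policies (Theorem \ref{thm:main}). This holds whether the policy sees the entire history or only which buffers are full.
\item Over static priority orders, the same approximation is NP-hard, and so is finding an order within that factor of the best one (Theorem \ref{thm:static}). The traffic intensity rule has an unbounded ratio for six sources (Corollary \ref{cor:rho}).
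\item If the server may idle, a factor two is easy to achieve. Computing the minimum weighted PAoI to a prescribed number of bits remains PSPACE-hard under Turing reductions (Theorem \ref{thm:idle}).
\end{enumerate}

The first result rests on two constructions. One shows that a small change in the shape of the service distributions can attach an arbitrary reward to serving a given source when a given number of buffers are empty. This hides a PSPACE-hard game in the mean busy period, but with an exponentially small gap. The other adds $J$ slow sources whose balance equations run through the $2^{J}$ states of a binary counter. The gap is compounded at every step and becomes exponentially large.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the policies. Section \ref{sec:core} treats the busy period, and Section \ref{sec:dynamic} proves the main theorem. Static priorities and idling are the subjects of Sections \ref{sec:static} and \ref{sec:idle}. Section \ref{sec:end} discusses the limits of the results.

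\section{Related Work}\label{sec:related}

Age under priorities was studied by Kaul and Yates \cite{kaulyates}, and recently for time-varying systems by Karasakal et al \cite{karasakal}. Maatouk et al \cite{maatouk} found a lexicographically optimal preemptive policy for exponential service and arrivals synchronized within each class. For one buffer per source and exponential service, Gamgam and Akar \cite{gamgam} obtained exact age distributions under several schedulers, and Akar and Karasan \cite{akar} optimized a probabilistic scheduler for two sources. Kadota and Modiano \cite{kadota} designed randomized and Max-Weight policies for slotted systems with random arrivals.

In several models PAoI is indeed easy to optimize. Huang and Modiano \cite{huang} reduced rate control for the bufferless M/G/1/1 queue to a quasiconvex program, and our factor two in Section \ref{sec:idle} follows from their formula. Talak et al \cite{talak} reduced PAoI minimization for sources that always have a fresh packet to a convex program in the service frequencies. Tripathi et al \cite{tripathi} minimized PAoI in polynomial time for an agent moving on a graph.

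On the side of hardness, He et al \cite{he} and Kuo \cite{kuo} proved NP-hardness for deterministic age scheduling of a given batch of packets. Pinwheel scheduling, which imposes a hard bound on every gap between services, is PSPACE-complete \cite{fotakis}. Papadimitriou and Tsitsiklis \cite{pt} proved the intractability of optimal control for queueing networks and restless bandits. Moseley et al \cite{moseley} proved that optimal expected costs are hard to compute for stochastic jobs on parallel machines. These results do not cover the present model, which has one server, no routing, and no deadlines or interference constraints.

We borrow two ideas. The game in Section \ref{sec:game} follows the reduction of Papadimitriou, Pollner, Saberi and Wajc \cite{ppsw} for online Bayesian matching, where literals are consumable items and clauses are rare requests. Their reduction uses formulas without negated random variables, which go back to Condon et al \cite{condon}. Here the requests and rewards have to be produced by the queue itself. The binomial expansion in Section \ref{sec:perturb} is the classical method of Tak\'acs \cite{takacs} for finite-source queues.

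\section{Policies and Basic Bounds}\label{sec:model}

Source $i$ has Poisson arrivals of rate $\lambda_i>0$. Its service times $P_i$ are i.i.d., with mean $s_i$ and Laplace--Stieltjes transform (LST) $\psi_i$. All these are mutually independent, and the system starts empty. In an \emph{instance}, each $P_i$ takes finitely many positive values, and the rates, values and probabilities are rational numbers written in binary.

When the server is free, a \emph{policy} either starts the packet in some full buffer or waits. It may use the whole past and private randomness, but it does not know a service time in advance. It is \emph{work-conserving} if it waits only when all buffers are empty. A \emph{priority table} is a work-conserving policy whose choice is a fixed function of the set of full buffers. Static orders are special tables. A policy is \emph{blind} if its decisions do not depend on arrivals to buffers that are already full. Tables are blind.

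Let the $l^{th}$ served packet of source $i$ have release time $r_l$, starting time $\sigma_l$ and service time $P_{il}$, with $r_0=\sigma_0=0$. The $l^{th}$ age peak is
\begin{equation}
A_{il}=P_{il}+(\sigma_l-\sigma_{l-1})+(\sigma_{l-1}-r_{l-1}).\label{eq:peak}
\end{equation}
The PAoI of source $i$ is $\bar A_i=\E[\limsup_{n}\frac1n\sum_{l\le n}A_{il}]$, where the limit is infinite if the source is served only finitely often. For a table that serves every source, this is the stationary mean used in \cite{xu}. The \emph{average PAoI} is $\frac1k\sum_i\bar A_i$.

Let $n_i(t)$ count the services of source $i$ started by time $t$, and put
\[
\theta_i=\liminf_{t\to\infty}\E[n_i(t)]/t,\qquad T_i=\limsup_{t\to\infty}t/n_i(t).
\]

\begin{lem}\label{lem:basic}
Every policy satisfies $\bar A_i\ge s_i+1/\theta_i$. Every blind policy satisfies $\bar A_i\le s_i+1/\lambda_i+\E[T_i]$.
\end{lem}
\begin{IEEEproof}
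Average (\ref{eq:peak}) over $l\le n$. The first term converges to $s_i$, the second has upper limit $T_i$, and the third is nonnegative. Jensen's inequality and Fatou's lemma give $\E[T_i]\ge1/\E[1/T_i]\ge1/\theta_i$.

For a blind policy, condition on the whole path of buffer states and services. The replacing arrivals then form a Poisson process on the periods when the buffer is full. Looking backward from each $\sigma_l$, the waiting times $\sigma_l-r_l$ are bounded by i.i.d. exponential variables of mean $1/\lambda_i$.
\end{IEEEproof}

We write $[j]=\{1,\dots,j\}$. Auxiliary symbols introduced in a construction are local to its section.

\section{Busy Period of the Server under Dynamic Priorities}\label{sec:core}

A \emph{core} is a system of $m$ sources with arrival rate $1$, a common mean service time $s$, and service times at most $1/\nu$, where $p=m/\nu\le1/6$. Start it with a set $F$ of full buffers, and serve without idling until a completion leaves every buffer empty. We call this a busy period.

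Each service removes one packet and brings at most $p$ packets on average. So under any rule, and after any history, the expected number of remaining services is at most $m/(1-p)\le2m$. The second moment of the number of services is then at most $2(2m)^2$. Hence the duration $B$ of a busy period satisfies
\begin{equation}
\E[B]\le2p\le\tfrac13,\qquad \E[B^2]\le8p^2\le1.\label{eq:moments}
\end{equation}

Let $V(F)$ be the largest expected number of services, and let $V^*$ be its value when all buffers start full. This is a finite transient Markov decision problem, so one table attains $V(F)$ for every $F$. The next lemma bounds what can be gained by pausing.

\begin{lem}\label{lem:pause}
Operate a core from the set $F$, with pauses allowed, up to a stopping time at which no core service is in progress. If $I$ is the total length of the pauses, then the expected number of services is at most $V(F)+2m^2\E[I]$.
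\end{lem}
\begin{IEEEproof}
Follow the value of $V$ at the current set of full buffers. By the Bellman inequality, each service lowers it by at least one in expectation. During a pause, packets arrive at rate $m$ and each raises it by at most $2m$. The claim follows from optional stopping and $V\ge0$.
\end{IEEEproof}

\subsection{A Game on the Buffer States}\label{sec:game}

We use Shamir's theorem \cite{shamir} in the following standard form. For each language in PSPACE, an input can be mapped in polynomial time to a formula $\varphi(x_1,y_1,\dots,x_n,y_n)$ in conjunctive normal form with this property. For $t=1,\dots,n$, a player sets $x_t$ and then a fair coin sets $y_t$. On a \emph{yes-input} the player can satisfy $\varphi$ surely. On a \emph{no-input} no strategy succeeds with probability above $1/2$. To obtain this form, take a public-coin protocol with perfect completeness, let the player supply the gate values of the verifier at the end, and insert dummy variables.

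We first remove negated random variables. In step $t$, let the player set $x_t$, observe a coin $a_t$, and then set $y_t$. Add the clause $(y_t)$ and two copies of $(a_t\vee\neg y_t)$. Exactly $(1-a_t)+\boldsymbol 1\{y_t\ne a_t\}$ of these three clauses are violated. Let $c\ge3n$ be the total number of clauses, which we may assume large, and let $Z$ be the number violated. Suppose each $a_t$ is $0$ with conditional probability $h$ given the past. Then
\begin{equation}
\begin{aligned}
\E[Z]&=nh&&\text{for some strategy on a yes-input,}\\
\E[Z]&\ge nh+\tfrac12-n|h-\tfrac12|&&\text{for every strategy on a no-input.}
\end{aligned}\label{eq:Z}
\end{equation}
The first line holds for a winning strategy with $y_t=a_t$. For the second, $Z\ge\sum_t(1-a_t)+1$ unless $y=a$ and $\varphi$ is satisfied. That event has probability at most $\frac12+n|h-\frac12|$, by coupling with fair coins.

Put $\nu=c^{18}$. In this subsection every source has the same \emph{base distribution}, uniform on the points $(\nu+l)/(2\nu^2)$ for $l\in[\nu]$. Its LST satisfies $1-l/\nu\le\psi(l)\le e^{-l/(2\nu)}$. We can therefore compute integers $D,D'=O(\sqrt{\nu\log c})$ for which
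\[
h=\prod_{l=1}^{D}\psi(l)\quad\text{and}\quad q=\prod_{l=1}^{D'}\psi(l)\quad\text{satisfy}\quad |h-\tfrac12|\le\frac D\nu,\quad\frac1{16c^2}\le q\le\frac1{4c^2}.
\]

Create a \emph{literal source} for each of $x_t,\neg x_t,a_t,y_t,\neg y_t$. A \emph{request} is a set of literal sources together with a private, possibly empty, \emph{pool} of further sources. We list the requests as follows. For $t=1,\dots,n$ come $\{x_t,\neg x_t\}$ with no pool, $\{a_t\}$ with a pool of size $D$, and $\{y_t,\neg y_t\}$ with no pool. After these comes one request for each clause, consisting of its literals and a pool of size $D'$.

The \emph{level} of a service is the number of empty buffers just after it starts. Going through the list, we assign consecutive levels $1,\dots,L$. Each request takes one \emph{pool level} for each source in its pool, followed by one \emph{request level}. Finally we add $L$ \emph{spare sources}. The total number of sources satisfies
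\begin{equation}
m=O(c^{11}),\qquad p=O(c^{-7}),\qquad cp+mp^2=O(c^{-3})=o(q).\label{eq:sizes}
\end{equation}

A service of source $i$ at level $e$ earns a reward $R(i,e)\in\{0,1\}$. The reward is $1$ exactly when $e$ is the pool level of $i$, or $e$ is a request level and $i$ is a literal or pool source of that request.

\begin{lem}\label{lem:game}
Start a busy period with all buffers full, and let $\beta=L-qnh-q/4$. The largest expected total reward is at least $\beta+q/9$ on a yes-input and at most $\beta-q/9$ on a no-input.
\end{lem}
\begin{IEEEproof}
The level starts at $1$, rises by at most one per service, and equals $m$ at the last service. So every level is visited, and first visits occur in increasing order. We call all other services \emph{revisits}. A \emph{miss} is an unrewarded first visit to a level in $[L]$.

Consider a request whose pool is $i_1,i_2,\dots$, in the order of levels. Say that it is \emph{called} if, for every $l$, none of $i_1,\dots,i_l$ has an arrival during the first visit to the level of $i_l$. Under any rule, and given the history before its pool levels, the request $\{a_t\}$ is called with probability $h$, and a clause is called with probability $q$. Give the coin $a_t$ the value $0$ exactly when its request is called.

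\emph{Yes-input.} At a revisit to a level in $[L]$, serve a spare. One is available because fewer than $L$ buffers are empty. At first visits, act as follows.
\begin{itemize}
\item At a pool level, serve its source.
\item At the request for $x_t$ or $y_t$, serve the literal made false by the strategy in (\ref{eq:Z}).
\item At a pooled request that is not called, serve a refilled source of its pool. One exists by the definition of being called.
\item At a pooled request that is called, serve one of its literals if one is full, and a spare otherwise.
\end{itemize}
Above level $L$ act arbitrarily. A miss can occur only at a called clause that is violated or is preceded by another called clause. The expected number of misses is thus at most $qnh+c^2q^2/2\le qnh+q/8$. The expected reward is at least $\beta+q/8$.

\emph{No-input.} Fix any rule. We first bound the reward from revisits. The $l^{th}$ service after the first visit to a level is at that same level only if at least $l$ packets arrive within time $l/\nu$. This has probability at most $(lp)^l/l!\le(3p)^l$. So a level has at most $6p$ revisits in expectation, of which at most $18p^2$ have $l\ge2$.

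At a pool level, a revisit with $l=1$ follows a miss with conditional probability at most $3p$. After a rewarded first visit, such a revisit can be rewarded only if the source just served has an arrival, which has probability at most $1/\nu$. There are at most $2c$ request levels. If $\mu$ is the expected number of misses, the expected reward is therefore at most
\begin{equation}
L-(1-3p)\mu+12cp+L(18p^2+1/\nu)=L-(1-3p)\mu+o(q).\label{eq:reward}
\end{equation}

We next bound $\mu$ from below. Call the busy period \emph{clean} if no packet arrives during a revisit and no literal source has any arrival. It fails to be clean with probability at most $6mp^2+10np=o(q)$. Define $x_t$ to be true exactly when $\neg x_t$ is served at the first visit to its request level, and define $y_t$ likewise. This is a strategy to which (\ref{eq:Z}) applies.

Suppose the busy period is clean and has no miss. Then all pool buffers of a called request are empty at the first visit to its request level, so one of its literals is served there. A served literal stays empty. In particular every false literal is empty before the clauses begin, and hence no violated clause is called.

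The assignment is fixed before the first clause pool is reached. By Bonferroni's inequality, some violated clause is called with probability at least $q\E[Z]-c^2q^2/2$. Therefore
\[
\mu\ge q(nh+\tfrac12-np)-q/8-o(q).
\]
By (\ref{eq:reward}), the expected reward is at most $L-qnh-3q/8+o(q)$. This is at most $\beta-q/9$ for large $c$.
\end{IEEEproof}

\subsection{Realizing the Rewards by Service Distributions}\label{sec:perturb}

We now make the rewards part of the length of the busy period. Under the base distribution the sources are interchangeable. So the expected number of remaining services, when $j$ buffers are empty and the server is free, is a number $U(j)$ that does not depend on the rule. It satisfies $U(m)=0$ and
\[
U(j)=1+\E\big[U(\mathrm{Bin}(j+1,\exp(-P)))\big],\qquad0\le j<m.
\]
Expand $U(j)=\sum_{r=0}^m\alpha_r\binom jr$. We have $\E\binom{\mathrm{Bin}(j+1,z)}{r}=\binom{j+1}{r}z^r$ and $\binom{j+1}r=\binom jr+\binom j{r-1}$. Comparing coefficients gives
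\begin{equation}
\alpha_1=-\frac1{\psi(1)},\qquad\alpha_{r+1}=\alpha_r\frac{1-\psi(r)}{\psi(r+1)}\quad(1\le r<m).\label{eq:alpha}
\end{equation}
None of $\alpha_1,\dots,\alpha_m$ vanishes, and this is what allows arbitrary rewards.

\begin{thm}\label{thm:core}
For each language in PSPACE, an input can be mapped in polynomial time to a core with rational data and to rationals $0<v\le3m$ and $\gamma>0$, such that $V^*\ge v+\gamma$ on a yes-input and $V^*\le v-\gamma$ on a no-input.
\end{thm}
\begin{IEEEproof}
For each source $i$, define a signed measure $H_i$ on the first $m+2$ base points by $\int dH_i=\int t\,dH_i(t)=0$ and
\[
\int\exp(-rt)\,dH_i(t)=\frac1{\alpha_r}\sum_{e=1}^r(-1)^{r-e}\binom reR(i,e),\qquad r\in[m].
\]
In the variable $z=\exp(-t)$, the determinant of this linear system is, up to sign, a Vandermonde determinant times a divided difference of $\ln z$ of order $m+1$. The nodes lie in $(0,1)$ and are at least $1/(4\nu^2)$ apart. The divided difference has absolute value at least $1/(m+1)$, by the mean value theorem. Also $|\alpha_r|\ge(4\nu)^{-m}$ by (\ref{eq:alpha}). By Cramer's rule, $H_i$ exists, its total variation $\|H_i\|$ is at most $2^{\mathrm{poly}(c)}$, and it can be computed to any polynomial number of bits in polynomial time.

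Binomial inversion shows that
\[
\tilde R(i,e):=\int\E\big[U(\mathrm{Bin}(e,\exp(-t)))\big]dH_i(t)=\sum_{r=1}^e\alpha_r\binom er\int\exp(-rt)\,dH_i(t)
\]
equals $R(i,e)$. Round $m$ of the masses of $H_i$ to rationals, and solve for the other two so that its total mass and first moment remain zero. Polynomially many bits suffice to keep $|\tilde R-R|\le q/(200m)$. Choose a rational $\varepsilon\in(0,1/m]$ of polynomial length with $\varepsilon\|H_i\|\le\min\{1/\nu,q/(400m^2)\}$ for all $i$. Give source $i$ the base distribution plus $\varepsilon H_i$. These are probability distributions with a common mean, so they define a core.

Fix a table and start with all buffers full. If source $i$ is served at level $e$ and leaves $j'$ buffers empty, then $\E[1+U(j')]-U(e-1)=\varepsilon\tilde R(i,e)$. Summing over the busy period shows that the expected number of services is
\[
U(0)+\varepsilon\,\E\Big[\sum_{\text{services}}\tilde R(i,e)\Big].
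\]
Replacing $\tilde R$ by $R$ changes the expectation by at most $q/100$. Now couple the core with the base system under the same table. They separate with probability at most $2m\varepsilon\max_i\|H_i\|$, and afterwards each earns between $0$ and $2m$ in expectation. This changes the expectation by at most another $q/100$.

The maximum in Lemma \ref{lem:game} is also attained by a table. Hence $(V^*-U(0))/\varepsilon$ is within $q/50$ of that maximum. Take a rational $v$ within $\varepsilon q/100$ of $U(0)+\varepsilon\beta$, and take $\gamma=\varepsilon/(400c^2)\le\varepsilon q/25$.
\end{IEEEproof}

All sources in Theorem \ref{thm:core} have the same arrival rate and the same traffic intensity. The difficulty comes entirely from the shapes of their service distributions.

\section{PAoI under Work-Conserving Dynamic Priorities}\label{sec:dynamic}

The gap in Theorem \ref{thm:core} is exponentially small. In this section we turn it into an exponentially large gap in PAoI. We add a \emph{blocking source}, which occasionally holds the server for a very long time. A work-conserving policy can avoid it only while other packets are present. We also add slow \emph{reserve sources}, each of whose services lasts long enough to refill the core. The time for which the reserves can be sustained is extremely sensitive to the mean busy period of the core.

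\subsection{The System}

Fix an integer $d\ge1$. Take the core of Theorem \ref{thm:core} and put $b=sv\le1/2$. Choose an integer $N\ge m$, polynomial in the input size and large in terms of $d$, such that $\delta=2^{-N}\le s\gamma$. Then $sV^*\ge b+\delta$ on a yes-input and $sV^*\le b-\delta$ on a no-input. Put
\[
\tau=4^N,\qquad\eta=\frac{\delta}{4\tau},\qquad g=N^{d+1},\qquad C=2^{g^2}.
\]
Let $J$ be the least integer with $2^{J-1}\eta\ge g$, and let $M=C^{2J^2}$. For large $N$ we have $J\le4N$ and $(1-\eta)^{2^J}\ge e^{-8g}$, so
\begin{equation}
(2J+1)/C\le\eta(1-\eta)^{2^J}.\label{eq:C}
\end{equation}
For $j\in[J]$ define
\[
C_j=C^{J+1-j},\qquad\kappa_j=\frac{C_j}{C_1\cdots C_{j-1}}.
\]

Reserve $j\in[J]$ has deterministic service time $\tau$ and a rational arrival rate $\lambda_j$ with
\[
1\le\frac{\lambda_j(\tau+b)}{\ln(1+\kappa_j)}\le1+\frac1C.
\]
The blocking source, numbered $0$, has arrival rate $M^2$. Its service time is $M$ with probability $1/M$, and $M^{-2}$ otherwise. We call a service of length $M$ a \emph{block}. There are $k=m+J+1\le6N$ sources, and the instance can be written down in polynomial time.

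Since $\kappa_{j+1}\le\min\{\kappa_j,1\}/C$, the total rate $\lambda(S)$ of a nonempty set $S\subseteq[J]$ is governed by $a=\min S$:
\begin{equation}
1\le\frac{\lambda(S)(\tau+b)}{\ln(1+\kappa_a)}\le1+\frac4C,\qquad\lambda(S)\le\frac{2Jg^2}{\tau}\le\frac\delta8.\label{eq:rates}
\end{equation}

A \emph{life} runs from time $0$, or from the end of a block, to the start of the next block. For the analysis we reveal the length of a service of source $0$ when it starts, so that lives end at stopping times. The \emph{epochs} of a life are the starts of its reserve services and its endpoint. A \emph{round} runs from one epoch to the next. It consists of a reserve service followed by a remainder, whose length we denote by $B$.

Consider any work-conserving policy. From any time in a life, the expected number of services of source $0$ up to and including the next block is at most $M$. The server idles only while buffer $0$ is empty. So the expected remaining time of the life spent idling or serving source $0$ is at most $2/M$. If the remainder of a round starts with the set $F$ of full core buffers, Lemma \ref{lem:pause} gives
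\begin{equation}
\E[B]\le sV(F)+6m^2/M\le1.\label{eq:B}
\end{equation}
The same bound holds for the time before the first epoch.

By (\ref{eq:rates}) and (\ref{eq:B}), a round has no reserve arrival with conditional probability at least $e^{-\lambda([J])\tau}(1-\lambda([J]))\ge1/(4C^J)$. After $J$ such rounds in a row no reserve packet is left, and the life ends. So from any initial state the expected number of rounds is at most $J(4C^J)^J$, and
\begin{equation}
\E[\text{length of a life}]\le1+(\tau+1)J(4C^J)^J\le M.\label{eq:life}
\end{equation}

\subsection{Balance Equations for the Reserves}

We compare two cases. In the \emph{no-case}, the input is a no-input, the policy is any work-conserving policy, and we consider one life, conditioned on an arbitrary past.

In the \emph{yes-case}, the input is a yes-input and we use the following \emph{reference table}. If some core buffer is full, follow the table that attains $V$. Otherwise serve the full reserve of smallest index. Serve source $0$ only when no other packet is present. In this case we consider a life that starts with all buffers full. We cut it at the first completion that leaves all core and reserve buffers empty, and we take that instant as its last epoch.

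\begin{lem}\label{lem:odds}
Let $S\subseteq[J]$ be nonempty and $a=\min S$. Given the history up to the start of a round, let $\zeta$ be the probability that no source of $S$ has an arrival during the round. Then $1/\zeta\le1+(1-2\eta)\kappa_a$ in the no-case, and $1/\zeta\ge1+(1+2\eta)\kappa_a$ in the yes-case.
\end{lem}
\begin{IEEEproof}
Write $\lambda=\lambda(S)$. The reserve service leaves every core buffer full with probability at least $1-me^{-\tau}$, independently of the reserve arrivals.

In the no-case, condition on $S$ having no arrival during this service. Then (\ref{eq:B}) gives $\E[B]\le b-7\delta/8$, and the expected number of arrivals of $S$ in the remainder is $\lambda\E[B]$. Using $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$ and $\lambda\le\delta/8$, we get
\[
\zeta\ge e^{-\lambda\tau}\big(1-\lambda(b-7\delta/8)\big)\ge e^{-\lambda(\tau+b-3\delta/4)}\ge(1+\kappa_a)^{-(1-2\eta)}.
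\]
The last step uses (\ref{eq:rates}) and $2\eta=\delta/(2\tau)$.

In the yes-case the remainder is a busy period of the core, independent of the reserve arrivals, with $\E[B]\ge b+7\delta/8$. By (\ref{eq:moments}) and (\ref{eq:rates}),
\[
\zeta\le e^{-\lambda\tau}\big(1-\lambda\E[B]+\lambda^2/2\big)\le e^{-\lambda(\tau+b+3\delta/4)}\le(1+\kappa_a)^{-(1+2\eta)}.
\]
Bernoulli's inequality finishes both cases.
\end{IEEEproof}

At an epoch, we read the buffers just before the next service starts. Let $Y(S)$ be the expected number of epochs at which all buffers of $S$ are empty. For $j\notin S$, let $X_j(S)$ be the expected number of those epochs at which reserve $j$ is started. Only the last epoch starts no reserve, so
\begin{equation}
\sum_{j\notin S}X_j(S)\le Y(S)\le1+\sum_{j\notin S}X_j(S).\label{eq:count}
\end{equation}

The expected number of rounds that begin with all of $S$ empty, just after the service starts, is
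\[
\sum_{j\notin S}X_j(S)+\sum_{i\in S}X_i(S\setminus\{i\}).
\]
A round ends with $S$ empty exactly when it begins with $S$ empty and has no arrival of $S$. Every epoch except the first is the end of a round, and in the yes-case all reserves are full at the first epoch. Thus, for nonempty $S$ with $Y(S)<\infty$, Lemma \ref{lem:odds} and (\ref{eq:count}) give
\begin{align}
\sum_{i\in S}X_i(S\setminus\{i\})&\le1+(1-2\eta)\kappa_{\min S}Y(S)&&\text{in the no-case,}\label{eq:no}\\
\sum_{i\in S}X_i(S\setminus\{i\})&\ge(1+2\eta)\kappa_{\min S}Y(S)&&\text{in the yes-case.}\label{eq:yes}
\end{align}
We solve these inequalities by induction on the binary number $r(S)=\sum_{j\in[J]\setminus S}2^{j-1}$.

\begin{lem}\label{lem:no}
In the no-case, the expected number of services of reserve $J$ is at most $3Ce^{-g}$.
\end{lem}
\begin{IEEEproof}
Let $\Pi(S)=\prod_{l\in[J]\setminus S}C_l$. We show by induction on increasing $r(S)$ that
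\begin{equation}
Y(S)\le\Pi(S)(1-\eta)^{r(S)}.\label{eq:ind}
\end{equation}
For $S=[J]$ this follows from (\ref{eq:count}). Otherwise, for $j\notin S$, put $S^j=\{j\}\cup\{l\in S:l>j\}$. Then $r(S^j)<r(S)$, and (\ref{eq:no}) gives
\[
X_j(S)\le X_j(S^j\setminus\{j\})\le1+(1-2\eta)\kappa_jY(S^j).
\]
By the definition of $\kappa_j$, we have $\kappa_j\Pi(S^j)=\prod_{l\ge j,\,l\notin S}C_l$. For the smallest $j\notin S$ this equals $\Pi(S)$, and $r(S^j)=r(S)-1$. For every other $j\notin S$ it is at most $\Pi(S)/C$. Also $1\le\Pi(S)/C$. From (\ref{eq:count}) and $1-2\eta\le(1-\eta)^2$ we obtain
\[
Y(S)\le\Pi(S)(1-\eta)^{r(S)+1}+(2J+1)\Pi(S)/C.
\]
With (\ref{eq:C}), this proves (\ref{eq:ind}). Finally, apply (\ref{eq:no}) to $S=\{J\}$, for which $\kappa_J\Pi(S)=C$ and $r(S)=2^{J-1}-1$. It gives
\[
X_J(\emptyset)\le1+C(1-\eta)^{2^{J-1}-1}\le3Ce^{-g}.
\]
\end{IEEEproof}

\begin{lem}\label{lem:yes}
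In the yes-case, the expected number of services of every reserve is at least $C$.
\end{lem}
\begin{IEEEproof}
Fix $j$ and write $X=X_j(\emptyset)$. For sets with $j\in S\subseteq[j]$, put
\[
W(S)=\frac X{C_j}\prod_{l\in[j]\setminus S}C_l.
\]
We show $Y(S)\le W(S)$ by induction on decreasing $r(S)$. For $S=\{j\}$, (\ref{eq:yes}) gives $Y(S)\le X/\kappa_j=W(S)$.

Now let $a=\min S<j$. For $i\in S$ with $i<j$, put $S_i=(S\setminus\{i\})\cup[i-1]$. This set contains $j$, and $r(S_i)>r(S)$. The reference table starts reserve $i$ only when $[i-1]$ is empty, so
\[
X_i(S\setminus\{i\})\le Y(S_i)\le W(S_i).
\]
We have $W(S_a)=\kappa_aW(S)$, and $W(S_i)\le W(S_a)C_i/C_a$ for $a<i<j$. The remaining term satisfies $X_j(S\setminus\{j\})\le X\le W(S_a)C_j/C_a$. Since $C_i/C_a\le1/C$ for $i>a$, (\ref{eq:yes}) and (\ref{eq:C}) yield
\[
Y(S)\le\frac{1+J/C}{1+2\eta}W(S)\le W(S).
\]
All reserves are empty at the last epoch. Hence $1\le Y([j])\le X/C_j$, and so $X\ge C$.
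\end{IEEEproof}

\subsection{Hardness of Approximation}

\begin{thm}\label{thm:main}
Fix $d\ge1$. Given an instance of M/G/1/$1+\sum1^{*}$ with $k$ sources and a rational $A>0$, it is PSPACE-hard to distinguish between the following cases:
\begin{enumerate}
\item some priority table has average PAoI at most $A$;
\item every work-conserving policy has average PAoI greater than $2^{k^d}A$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Use the system above with $A=9M/C$.

On a yes-input, use the reference table. Each block ends with all buffers full with conditional probability at least $1/2$, and the process of buffer states regenerates at such times. By (\ref{eq:life}), a life and the block after it have expected total length at most $2M$.

In a life that starts with all buffers full, each reserve is served at least $C$ times in expectation, by Lemma \ref{lem:yes}. Each core source is served at least $C/2$ times in expectation, since each reserve service leaves its buffer full with probability at least $1/2$. The renewal reward theorem gives $T_i\le8M/C$ for all these sources. They also satisfy $s_i+1/\lambda_i\le\tau+C^{J^2}\le M/C$, so $\bar A_i\le A$ by Lemma \ref{lem:basic}. Source $0$ is served $M$ times per block on average. Thus $T_0\le2$ and $\bar A_0\le5\le A$.

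On a no-input, take any work-conserving policy. At most $1+t/M$ lives begin by time $t$. Lemma \ref{lem:no} applies to each of them, so $\theta_J\le3Ce^{-g}/M$. By Lemma \ref{lem:basic}, the average PAoI is at least
\[
\frac{Me^g}{3Ck}=\frac{e^g}{27k}A.
\]
This exceeds $2^{k^d}A$ for large $N$, because $g=N^{d+1}$ and $k\le6N$.
\end{IEEEproof}

Theorem \ref{thm:main} applies to every class of policies between the priority tables and all work-conserving policies. Unless $\mathrm{P}=\mathrm{PSPACE}$, no formula, relaxation or bound computable in polynomial time can estimate their optimum within a factor $2^{k^d}$ on all instances.

\section{PAoI under Static Priorities}\label{sec:static}

Under a static order, the last source is served only after all the others have been emptied. We make this a rare event whose probability encodes a sequencing problem.

An instance of 3-PARTITION consists of positive integers $B$ and $\lambda_1,\dots,\lambda_k$, with $k$ divisible by three, $B/4<\lambda_i<B/2$, and $\Lambda=\sum_i\lambda_i=kB/3$. It is NP-complete to decide whether the $\lambda_i$ split into triples of sum $B$, even when they are written in unary \cite{garey}. We use these integers as arrival rates.

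For an order $\pi$, let $\Lambda_l=\lambda_{\pi(1)}+\dots+\lambda_{\pi(l)}$. Let $\chi_i(x)$ be $1$ if the open interval $(x-\lambda_i,x)$ contains a multiple of $B$, and $0$ otherwise. The penalty $\chi(\pi)=\sum_l\chi_{\pi(l)}(\Lambda_l)$ is zero exactly when $\pi$ lists the triples of a solution one after another.

The negative logarithm of an LST is increasing and concave. We give the penalties this shape by adding terms that telescope. With $f(x)=6\Lambda x^2-x^3$, define for integers $1\le x\le\Lambda+1$
\[
\phi_i(x)=f(x)-f(x-\lambda_i)-f(\Lambda)+f(\Lambda-\lambda_i)+\chi_i(x).
\]
Its second differences are at most $-6\lambda_i+2<0$. Its first differences $\Delta_{ix}=\phi_i(x+1)-\phi_i(x)$ are at least $6\Lambda\lambda_i-1>0$ for $x\in[\Lambda]$. Since $\phi_i(\Lambda)=0$,
\begin{equation}
\sum_{l<k}\phi_{\pi(l)}(\Lambda_l)=\phi_0+\chi(\pi),\label{eq:tele}
\end{equation}
where $\phi_0=f(\Lambda)-\sum_i[f(\Lambda)-f(\Lambda-\lambda_i)]$ does not depend on $\pi$.

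Let $L_0$ be the largest of $\Lambda$ and the numbers $|\phi_i(x)|+x\Delta_{ix}$. For an integer $K\ge1$, put $L=3kL_0$ and $\tau=4KkL$. For each $x\in[\Lambda]$, let $P_i$ take the \emph{short} value $K\Delta_{ix}$ with a rational probability between one and two times
\[
\exp\big(-K[L+\phi_i(x)-x\Delta_{ix}]\big).
\]
These probabilities add up to at most $\xi=e^{-K(L-2L_0)}$. The remaining probability goes to the \emph{long} value $\tau$.

Concavity gives $\phi_i(x)+(y-x)\Delta_{ix}\ge\phi_i(y)$, with equality at $x=y$. Hence $1\le\psi_i(y)e^{K(L+\phi_i(y))}\le3\Lambda$ for $y\in[\Lambda]$. Define
\[
Q(\pi)=\prod_{l<k}\psi_{\pi(l)}(\Lambda_l),\qquad Q_0=e^{-K((k-1)L+\phi_0)}.
\]
When all buffers are full, $Q(\pi)$ is the probability that the next $k-1$ services leave the first $k-1$ buffers empty. By (\ref{eq:tele}),
\begin{equation}
Q_0e^{-K\chi(\pi)}\le Q(\pi)\le(3\Lambda)^kQ_0e^{-K\chi(\pi)}.\label{eq:Q}
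\end{equation}
Moreover $Q(\pi)\ge e^{-K(k-1)(L+L_0)}\ge\max\{\xi^k,k^2e^{-\tau}\}$, by the choice of $L$ and $\tau$.

\begin{lem}\label{lem:static}
The average PAoI under the order $\pi$ lies between $\tau/(6kQ(\pi))$ and $6k\tau/Q(\pi)$.
\end{lem}
\begin{IEEEproof}
Write $Q=Q(\pi)$. Each service is long and leaves all buffers full with conditional probability at least $1/2$. In particular the process regenerates, and long-run rates exist. Any $k+1$ consecutive services include every source with conditional probability at least $Q/2$. Consecutive service starts are at most $\tau+1$ apart in expectation. So $T_i\le2(k+1)(\tau+1)/Q$, and Lemma \ref{lem:basic} gives the upper bound.

Source $\pi(k)$ can be served next only if a completion leaves the first $k-1$ buffers empty. Consider the last $k$ services up to a given completion. All are short with probability at most $\xi^k$. One of them is long and leaves some buffer empty with probability at most $k^2e^{-\tau}$. Otherwise one of them leaves all buffers full. In that case the first $k-1$ buffers can end empty only if it is the first of the $k$ services and the other $k-1$ empty them, which has probability at most $Q$.

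So at most a fraction $3Q$ of the services go to $\pi(k)$. Every mean service time is at least $\tau/2$, and hence $\theta_{\pi(k)}\le6Q/\tau$. Lemma \ref{lem:basic} gives the lower bound.
\end{IEEEproof}

\begin{thm}\label{thm:static}
Fix $d\ge1$. For instances of M/G/1/$1+\sum1^{*}$, it is NP-hard to approximate the minimum average PAoI over static orders within a factor $2^{k^d}$. It is also NP-hard to find an order within that factor of the best one.
\end{thm}
\begin{IEEEproof}
Take the least $K$ with $e^K>72k^2(3\Lambda)^k4^{k^d}$. The instance then has polynomial size. By (\ref{eq:Q}) and Lemma \ref{lem:static}, an order with zero penalty has average PAoI at most $A=6k\tau/Q_0$. Every other order has average PAoI greater than $2\cdot4^{k^d}A$. The number $A$ can be computed within a factor two. So an approximation of the minimum decides the 3-PARTITION instance. If a solution exists, any order within the stated factor has zero penalty and displays one.
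\end{IEEEproof}

\begin{cor}\label{cor:rho}
With six sources and source-dependent service distributions, the order of increasing traffic intensity $\lambda_is_i$ can have an average PAoI that exceeds that of the best static order by an arbitrarily large factor.
\end{cor}
\begin{IEEEproof}
Take the rates $4,4,5,5,6,6$ with $B=15$, and let $K\to\infty$. Then $s_i/\tau\to1$, so the rule orders the sources by rate. Its partial sums include $13$ and $18$, so its penalty is positive. The order $4,5,6,4,5,6$ has zero penalty. Apply (\ref{eq:Q}) and Lemma \ref{lem:static}.
\end{IEEEproof}

Corollary \ref{cor:rho} needs no complexity assumption. It does not address the rule of \cite{xu} when all sources share one service distribution.

\section{PAoI When the Server May Idle}\label{sec:idle}

We now allow all policies and minimize $\sum_iw_i\bar A_i$ for positive rational weights $w_i$.

\subsection{A Factor of Two}

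Let $x$ minimize $\sum_iw_i/x_i$ subject to $0<x_i\le\lambda_i$ and $\sum_ix_is_i\le1$. The rates $\theta_i$ of any policy with finite cost satisfy these constraints. By Lemma \ref{lem:basic}, every policy costs at least $\sum_iw_i(s_i+1/x_i)$.

Consider the policy that ignores waiting packets. When a packet of source $i$ arrives at an idle server, the policy starts it with probability $x_i/\lambda_i$. This is a bufferless queue with arrival rates $x_i$. By \cite[Proposition 3]{huang},
\[
\bar A_i=s_i+\frac{1+\sum_jx_js_j}{x_i}\le s_i+\frac2{x_i}.
\]
So this policy is within a factor two of optimal. Work conservation is therefore essential for the size of the gap in Theorem \ref{thm:main}.

\subsection{Hardness of Computing the Optimum}

We use the following consequence of the ellipsoid method \cite[Theorem 4.3.13]{gls}. Suppose an oracle evaluates a convex function on $\mathbb R^m$ at rational points to any requested accuracy. Then its minimum over a rational box can be found within $2^{-\ell}$ in oracle time polynomial in $\ell$ and the encoding length of the box.

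\begin{thm}\label{thm:idle}
Given an instance of M/G/1/$1+\sum1^{*}$, positive rational weights, and an integer $\ell$ in unary, it is PSPACE-hard under polynomial-time Turing reductions to compute within $2^{-\ell}$ the infimum of $\sum_iw_i\bar A_i$ over all policies, with idling allowed.
\end{thm}
\begin{IEEEproof}
Take the core of Theorem \ref{thm:core}. A \emph{session} starts with all core buffers full, follows any randomized blind rule, and stops when the server is free, after a time of finite mean. Let $\mathcal K$ be the set of vectors $(N_1,\dots,N_m,L)$ of expected service counts and expected lengths of sessions. It contains $0$, and it is convex by randomization.

Put $\alpha=1+2m^2s$ and $\omega=2m^2/\alpha\ge1$. The expected idle time of a session is $L-s\sum_iN_i$. So Lemma \ref{lem:pause} gives $\sum_iN_i-\omega L\le V^*/\alpha$ on $\mathcal K$. Equality holds for the optimal busy period, which has $1\le N_i\le2m$ and $L\le1$. Define
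\[
\Phi(u)=\inf\Big\{\sum_i\frac{u_i^2}{N_i}+\omega L:(N,L)\in\mathcal K,\ N_i>0\text{ for all }i\Big\}.
\]
This function is convex, because $u^2/N$ is jointly convex. It satisfies $0\le\Phi(u)\le\|u\|^2+\omega$. Since $\max_u(2u-u^2/N)=N$, attained at $u=N$,
\[
\min_{u\in[1,2m]^m}\Big(\Phi(u)-2\sum_iu_i\Big)=-\frac{V^*}\alpha.
\]
By Theorem \ref{thm:core} and the ellipsoid method, it suffices to evaluate $\Phi$. Convexity and the bound on $\Phi$ give a local Lipschitz constant polynomial in $m$ and $\|u\|$, so we may assume every $u_i\ne0$.

Add a source $0$ with arrival rate $M\ge2m$ and deterministic service time $M$. Use the weights $w_0=\omega$ and $w_i=u_i^2/M$. We claim that the optimal cost lies between
\begin{equation}
2\omega M+\Phi(u)\quad\text{and}\quad2\omega M+\Phi(u)+\mathrm{poly}(m,\|u\|)/M.\label{eq:claim}
\end{equation}
Since $M$ is written in binary, this proves the theorem.

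For the lower bound, take a policy with finite cost. Choose times $t\to\infty$ along which $\E[n_i(t)]/t$ converges for every $i$, with limits $\theta_i'\ge\theta_i>0$. The services of source $0$ split the rest of $[0,t]$ into at most $n_0(t)+1$ periods. Extend the last period, if necessary, to finish its core service.

Given the past, a session can imitate each period. It uses private randomness to simulate source $0$ and the replacing arrivals. If a real buffer starts empty, the session withholds its packet for a simulated exponential time. So the expected totals over the periods, divided by $\E[n_0(t)]+1$, form a point of $\mathcal K$. In the limit, $N_i=\theta_i'/\theta_0'$ and $L=1/\theta_0'-M$ form a point of its closure. By Lemma \ref{lem:basic}, the cost is at least
\[
\omega(2M+L)+\sum_i\frac{u_i^2(M+L)}{MN_i}\ge2\omega M+\Phi(u).
\]

For the upper bound, take a session whose value is within $1/M$ of $\Phi(u)$. Its mean length satisfies $L\le\Phi(u)+1$. After each service of source $0$, run the session if all core buffers are full. This happens with conditional probability at least $1-me^{-M}$. Then, in either case, wait until buffer $0$ is full and serve it. This policy is blind, and the renewal reward theorem gives
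\[
T_0\le M+L+\frac1M,\qquad T_i\le\frac{M+L+1/M}{(1-me^{-M})N_i}.
\]
Substituting in Lemma \ref{lem:basic} gives the upper bound in (\ref{eq:claim}).
\end{IEEEproof}

\section{Concluding Remarks and Future Work}\label{sec:end}

We studied the minimum PAoI of Poisson sources with single buffers and source-dependent service distributions. Approximating the minimum average PAoI within any factor $2^{k^d}$ is PSPACE-hard for work-conserving dynamic priorities and NP-hard for static ones. With idling, a factor two is easy, while computing the weighted optimum to high precision is still PSPACE-hard. For infinite FCFS buffers, by contrast, the best static order is found by sorting \cite{xu}. In that system the service rate of each source equals its arrival rate. With single buffers, the priorities decide which packets are lost, and so they also determine the service rates.

The results have two limits. First, they are worst-case statements, and the instances use exponentially separated parameters and specially designed service distributions. They say nothing about exponential service or a common service distribution. Second, Theorems \ref{thm:main} and \ref{thm:idle} concern computing the optimal value. They do not by themselves exclude a good policy whose performance is hard to evaluate.

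It would be useful to know whether the work-conserving problem remains hard to approximate when all rates and service times are within polynomial factors of each other. The best polynomial-time approximation ratio with idling is also left open here.

\end{document}
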